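# Isoperimetric Limits to Counting the Patients Zero of an Epidemic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the fraction of patients zero of a Susceptible–Infectious (SI) epidemic can be inferred from one outbreak when the transmission probabilities are arbitrary and unknown. We give a necessary and sufficient condition for every sequence of bounded-degree contact graphs. Consistent inference is possible exactly when there are enough small sets whose boundary is negligible compared with their volume. In general, the irreducible relative error is of the order of a corresponding isoperimetric constant. The task is therefore feasible on lattices, at a logarithmic rate, and infeasible on random regular graphs. On the latter, every homogeneous epidemic with parameters in $(0,1)$ is reproduced at all positive times, up to an exponentially small total variation distance, by an epidemic with extensively more patients zero and almost the same transmission probabilities. The proof combines an exact gauge symmetry, which trades seeds for flows of transmission, with a martingale construction of correlated disorder.

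## I. Introduction

Knowing how many times a disease entered a population matters for its control, since importation and local transmission call for different measures. The two are hard to separate after the fact: the same cases may come from a few sources that spread well or from many that spread poorly. Sources have been located by centrality scores [1] and Belief Propagation [2, 3], and counted by description-length and partitioning methods [4, 5]; see [6] for a recent review. These methods rely on a spreading model that is known or has few parameters.

The closest work to ours is that of Braunstein, Budzynski and Mariani [7], who study the SI model on random graphs with the cavity method. They find numerically that the seed probability $\gamma$ and a common transmission probability $\lambda$ can be learned together from the tests. They also point out that real parameters may be too numerous to infer. This suggests a question which, to our knowledge, has not been asked: *when the transmission probabilities cannot be learned, can $\gamma$ still be?* It is a problem with incidental parameters in the sense of Neyman and Scott [8].

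We answer it for all bounded-degree graph sequences, and find that the deciding property is a form of amenability. El Alaoui and Montanari [9] showed that amenability closes the gap between local and optimal algorithms for a known model. Here it determines whether any algorithm can succeed.

The positive direction is simple. A set with a small boundary stays healthy essentially when it contains no seed, as in void-probability estimators for Boolean models [10]. The negative direction combines two operations on site-dependent seed probabilities $\gamma_i$. The first is a gauge transformation, similar in form to those of graphical models [11]. It moves seeds along a bounded flow, preserves the law of the epidemic, and conserves the *geometric* mean of the $1-\gamma_i$. The second is an average over independent $\gamma_i$, which retains only their *arithmetic* mean. The gap between the two means is therefore invisible whenever a bounded flow can level the fluctuations.

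The link between bounded flows and expansion is classical [12, 13]. Our difficulty is that the levelling must be exact, on a finite graph that may have large bottlenecks. We achieve this by replacing independent variables with a martingale, built by a randomized form of Edmonds' greedy algorithm [14].

Section II formulates the problem and develops these tools. Section III A gives the criterion, Section III B shows that arbitrarily weak heterogeneity already causes the obstruction, and Section III C treats particular graph families. The longer proofs are in the appendices.

## II. Inference with Unknown Transmission Probabilities

### A. Epidemic inference

*The model.* The contact graph $\mathcal G=(V,E)$ is known. It has $N$ vertices and degrees at most $d$, where $d\ge2$ is fixed. We write $\partial i$ for the neighbours of $i$, and $b(W)$ for the number of edges between $W$ and $V\setminus W$. The Cheeger constant is the minimum of $b(W)/|W|$ over $0<|W|\le N/2$.

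Each individual is independently a seed, that is, infected at time $0$, with probability $\gamma$. We use the *seed intensity*
$$\mu=-\log(1-\gamma).$$
Between times $t$ and $t+1$, each infected $i$ independently transmits to each neighbour $j$ with probability $\lambda^t_{ij}\in[0,1]$. We call these probabilities *rates*. As in [3], they may depend on the ordered pair and on time; Theorem 3 covers the time-independent rates of [7]. The configuration at time $t$ is $x^t\in\{S,I\}^V$. The model is *homogeneous* if all rates equal one value $\lambda$.

*Observations.* At a fixed time $T\ge1$, each individual is independently tested with probability $1-\mathit{dil}>0$. Each result is independently wrong with probability $\mathit{fr}<1/2$. Both numbers are known. Our impossibility results hold even if the whole trajectory $(x^t)_{t\ge1}$ is observed without error.

*The task.* Consider a sequence of graphs with $N\to\infty$. We say that *precision $\delta\ge0$ is achievable* if there are estimators $\hat\mu$ such that, for all $\mu>0$ and $\alpha>0$,
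$$\inf_{\underline\lambda}\;P_{\mu,\underline\lambda}\big(\mu-\alpha\le\hat\mu\le(1+\delta)\mu+\alpha\big)\longrightarrow1. \tag{1}$$
The infimum runs over all arrays of rates, and $\delta=0$ means consistent estimation. The realized fraction of seeds is $\gamma+O_P(N^{-1/2})$, so estimating it is the same task.

A *mixture of intensity $\mu$* is obtained by drawing the rates at random, independently of the seeds, and then running the epidemic. We use the standard comparison of two mixtures [15]: if (1) holds and $\mu'>(1+\delta)\mu$, the observations under any mixtures of intensities $\mu$ and $\mu'$ have total variation distance tending to one.

### B. Estimator

Let $\mathcal F(k,h)$ be the family of connected sets $W$ with $|W|=k$ and $b(W)\le hk$, and let $n(k,h)$ be its size. Define
$$z_i=\frac{\mathbb I[i\text{ tested}]\,\big(\mathbb I[\text{result negative}]-\mathit{fr}\big)}{(1-\mathit{dil})(1-2\mathit{fr})},\qquad \bar z=\frac1{n(k,h)}\sum_{W\in\mathcal F(k,h)}\prod_{i\in W}z_i .$$
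Set $\hat\mu=-k^{-1}\log\bar z$, with $\hat\mu=0$ if $\bar z\le0$. This estimator does not require knowledge of $T$.

**Proposition 1.** *For $0\le h\le d$, $0<\alpha\le1$, $n(k,h)>0$ and all rates,*
$$P\big(\mu-\alpha\le\hat\mu\le(1+d^Th)\mu+\alpha\big)\ge1-\frac{K^k}{\alpha^2\,n(k,h)} .$$
*The constant $K$ depends only on $d$, $T$, $\mathit{dil}$, $\mathit{fr}$ and an upper bound on $\mu$.*

The proof is in Appendix A.

### C. Gauge symmetry

*The first step.* The *void function* of a random set $R\subseteq\partial i$ is $g(A)=P(R\cap A=\emptyset)$, for $A\subseteq\partial i$. An *exposure model* consists of intensities $\mu_i$ and void functions $g_i$ satisfying
$$e^{\mu_i}g_i(\partial i)\ge1. \tag{2}$$
Independently over vertices, $i$ is a seed with probability $1-e^{-\mu_i}$ and exposes a set $R_i$. The unconditional void function of $R_i$ is $g_i$, and $R_i$ is empty unless $i$ is a seed. Condition (2) is exactly what makes this possible.

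The infected set at time $1$ consists of the seeds and the exposed vertices. Hence, for $A\subseteq V$,
$$q(A):=P(x^1_i=S\ \ \forall i\in A)=\prod_{i\in A}e^{-\mu_i}\prod_{i\notin A}g_i(A\cap\partial i). \tag{3}$$
By inclusion–exclusion, the law of $x^1$ is a linear function of $q$.

An exposure model with constant intensity $\mu>0$ is the first step of a mixture of intensity $\mu$. Indeed, draw each $R_i'$ from the law of $R_i$ conditioned on $i$ being a seed, and set $\lambda^0_{ij}=\mathbb I[j\in R'_i]$.

*Flows.* A flow is a family $\phi_{ij}=-\phi_{ji}$ indexed by adjacent pairs. Its inflow at $j$ is $(\nabla\phi)_j=\sum_{i\in\partial j}\phi_{ij}$. We write $|\phi|\le B$ if every $|\phi_{ij}|\le B$.

**Lemma 1.** *The right side of (3) and the left side of (2) are invariant under*
$$\mu_i\mapsto\mu_i+(\nabla\phi)_i,\qquad g_i(A)\mapsto g_i^\phi(A):=g_i(A)\exp\Big(\sum_{j\in A}\phi_{ij}\Big).$$

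*Proof.* The second product in (3) is multiplied by $\exp\sum_{i\notin A,\,j\in A}\phi_{ij}$. By antisymmetry this equals $\exp\sum_{j\in A}(\nabla\phi)_j$, which cancels the change in the first product. For (2), use $\sum_{j\in\partial i}\phi_{ij}=-(\nabla\phi)_i$. ∎

### D. Average over correlated disorder

The gauge symmetry conserves $\sum_i\mu_i$. To change the intensity we combine it with an average.

By *multipliers* we mean independent positive random variables $\zeta_i$, $i\in V$, of mean one, each taking at most two values. Let $\zeta_i^+$ be the largest value of $\zeta_i$. Given $\kappa,B>0$, a nonempty set $W$ is *overloaded* if
$$\sum_{i\in W}(\kappa+\log\zeta_i)\ge B\,b(W). \tag{4}$$
Both sides add over connected components, so an overloaded set has an overloaded component.

**Lemma 2.** *Any multipliers can be coupled with variables $0<\xi_i\le\zeta_i^+$ such that:*

1. *$\mathbb E\prod_{i\in A}\xi_i=1$ for every $A\subseteq V$;*
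2. *if no set is overloaded, then $\kappa+\log\xi_i=(\nabla\phi)_i$ for all $i$, for some flow with $|\phi|\le B$.*

The proof is in Appendix B. All our lower bounds follow from the next statement.

**Proposition 2.** *Let $(\mu,g)$ be an exposure model with constant intensity, such that the $g_i^\phi$ are void functions whenever $|\phi|\le B$. Take multipliers with $\zeta_i^+\le e^\mu g_i(\partial i)$, and suppose that an overloaded set exists with probability at most $p<1$. Then the law of $x^1$ is within total variation distance $p$ of an average of exposure models $(\mu+\kappa,g^\phi)$ with $|\phi|\le B$.*

*Proof.* Given $\xi$ from Lemma 2, the pairs $(\mu-\log\xi_i,\,g_i)$ satisfy (2), so they form an exposure model. Its function (3) is $q(A)\prod_{i\in A}\xi_i$. By property 1, averaging over $\xi$ returns exactly the original law of $x^1$.

If no set is overloaded, property 2 and Lemma 1 identify the law given $\xi$ with that of $(\mu+\kappa,g^\phi)$. Conditioning on this event changes the average by at most $p$ in total variation. ∎

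## III. Results

### A. Results for arbitrary graph sequences

A set of $k$ individuals contains no seed with probability $e^{-\mu k}$. To be useful at every $\mu$, a family of such sets should therefore be superexponentially large in $k$. This motivates the *visible isoperimetric constant* of a graph sequence,
$$h_*=\inf\Big\{h\ge0:\ \max_k\,n(k,h)^{1/k}\to\infty\ \text{ as }N\to\infty\Big\}.$$
Singletons show that $h_*\le d$.

For vertex-transitive graphs, $n(k,h)$ is either zero or between $N/k$ and $N(ed)^k$. In that case $h_*$ is the infimum of the ratios $b(W)/|W|$ attainable along the sequence by sets of size $o(\log N)$.

**Theorem 1.** *For every sequence of graphs of degree at most $d$ and every $T\ge1$, precision $d^Th_*$ is achievable, and no precision smaller than $h_*/d$ is achievable. In particular, $\gamma$ can be estimated consistently if and only if $h_*=0$.*

*Proof.* By a diagonal argument, choose $h_N\le d$ and $k_N$ with $h_N\to h_*$ and $n(k_N,h_N)^{1/k_N}\to\infty$. Proposition 1 then gives the first claim.

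For the second, let $0<h<h_*$. Along a subsequence there is a constant $C\ge1$ such that $n(k,h)\le C^k$ for all $k$. Put $a=\log(3C)$. For $B>a/h$, set
$$\mu=dB+a,\qquad \kappa=hB-a,\qquad g_i(A)=e^{-B|A|}.$$
For $|\phi|\le B$, the function $g_i^\phi$ is the void function of a set containing each $j\in\partial i$ independently with probability $1-e^{-B+\phi_{ij}}$.

Let $\zeta_i=e^{-hBN}$ with probability $1-e^{-a}$. Otherwise let it take the value $\zeta^+$ that makes its mean one. Then
$$\zeta^+\le e^a\le e^\mu g_i(\partial i),\qquad \kappa+\log\zeta^+\le hB .$$
If some multiplier in $W$ takes its lower value, the left side of (4) is negative. An overloaded set therefore has all its multipliers equal to $\zeta^+$, and it satisfies $b(W)\le h|W|$. A union bound over connected sets shows that one exists with probability at most
$$\sum_{k\ge1}C^ke^{-ak}=\tfrac12 .$$

Apply Proposition 2, and use the same fixed rates in both models after the first step. This gives mixtures of intensities $\mu$ and $\mu+\kappa$ whose trajectories $(x^t)_{t\ge1}$ are at distance at most $1/2$. Every achievable precision is thus at least $\kappa/\mu$. Let $B\to\infty$ and then $h\uparrow h_*$. ∎

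### B. Departing slightly from homogeneous rates

The preceding construction uses large seed probabilities and extreme rates. Under a somewhat stronger expansion hypothesis, the obstruction appears next to every homogeneous model.

**Theorem 2.** *Fix $\gamma,\lambda\in(0,1)$ and $0<\varepsilon\le\min(\lambda,1-\lambda)$, and let $h\in(0,1]$. There is a constant $c>0$ depending only on $d,\gamma,\lambda,\varepsilon$, and there are constants $C,\kappa_0>0$ depending also on $h$, with the following property. Suppose that one of these conditions holds.*

*(a) The set $V$ is partitioned into parts of size at least $m\ge2/h$, each inducing a subgraph with Cheeger constant at least $h$. In this case put $\kappa=ch$ and $p=Ne^{-chm}$.*

*(b) Every set with $|W|\le C\log N$ satisfies $b(W)\ge h|W|$. In this case put $\kappa=\kappa_0$ and $p=2/N$.*

*Then there is a mixture of intensity $\mu+\kappa$, with $\lambda^0_{ij}\in\{\lambda-\varepsilon,\lambda+\varepsilon\}$ and $\lambda^t_{ij}=\lambda$ for $t\ge1$, whose trajectory $(x^t)_{t\ge1}$ is within total variation distance $p$ of that of the homogeneous model $(\gamma,\lambda)$.*

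The geometry enters through one lemma, proved in Appendix C.

**Lemma 3.** *Let $B\in(0,1]$. One can choose $c=c(d,B)$, $C=C(d,B,h)$ and $\kappa_0=\kappa_0(d,B,h)$ so that the following holds in cases (a) and (b). We have $\kappa\le B$, and there are multipliers bounded by $1+B$ for which an overloaded set exists with probability at most $p$.*

*Proof of Theorem 2.* We may assume $p<1$. The first step of the homogeneous model has
$$g_i(A)=1-\gamma+\gamma(1-\lambda)^{|A|}.$$
Thus $e^\mu g_i(\partial i)\ge1+B$ for all $i$ when $B$ is small enough.

Let $\gamma'=1-e^{-\mu-\kappa}$. To realize $(\mu+\kappa,g^\phi)$ with the allowed rates, we need a probability $\pi_i$ on $\{\lambda\pm\varepsilon\}^{\partial i}$ such that
$$\sum_{\ell}\pi_i(\ell)\prod_{j\in A}(1-\ell_j)=1-\frac{1-g_i^\phi(A)}{\gamma'}\qquad\text{for all }A\subseteq\partial i. \tag{5}$$
The equation for $A=\emptyset$ is normalization. The matrix of this system is a tensor power of
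$$\begin{pmatrix}1&1\\1-\lambda+\varepsilon&1-\lambda-\varepsilon\end{pmatrix},$$
so it is invertible. At $\kappa=0$ and $\phi=0$ the solution is uniform. By continuity it stays positive whenever $0\le\kappa\le B$ and $|\phi|\le B$, for a sufficiently small $B=B(d,\gamma,\lambda,\varepsilon)$. In particular, each such $g_i^\phi$ is a void function.

Lemma 3 and Proposition 2 now bound the distance between the laws of $x^1$ by $p$. From time $1$ onwards, the two processes follow the same Markov chain. ∎

*Time-independent rates.* For $T=1$, time dependence plays no role in Theorems 1 and 2. For larger $T$, the same minimax lower bounds as in Theorem 2 follow from a different reference model.

**Theorem 3.** *Fix $\gamma\in(0,1)$. Assume (a) or (b), with $c$ now depending only on $d,\gamma$, and $C,\kappa_0$ also on $h$. Then there are mixtures of intensities $\mu$ and $\mu+\kappa$, both with time-independent rates, whose trajectories $(x^t)_{t\ge1}$ are within total variation distance $p$.*

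The proof, in Appendix D, uses rates in $\{0,1\}$ for which spreading stops after one step.

### C. Graph families

*Random regular graphs.* For $d\ge3$, the Cheeger constant is bounded below with high probability [16]. Theorem 2(a), with a single part, gives a constant $\kappa>0$ and an exponentially small $p$.

Consider any procedure that recovers $\gamma$ from homogeneous data, as the Expectation–Maximization scheme of [7] appears to do. It returns the same value on data from the mixture, although the true fraction of seeds is larger by a constant. Any goodness-of-fit test that accepts the homogeneous model with high probability also accepts these data.

Heterogeneity alone does not cause this failure. Suppose the sequences $(\lambda^t_{ij})_t$ are independent and identically distributed over directed edges, with an unknown law. On the regular tree, the usual cavity factorization [17] shows that a vertex and an edge are healthy with probabilities
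$$q_1=(1-\gamma)\vartheta^d,\qquad q_2=(1-\gamma)^2\vartheta^{2d-2},$$
where $\vartheta$ is the probability that no infection arrives from a given branch by time $T$. Hence $1-\gamma=q_2^{d/2}/q_1^{d-1}$, and the empirical averages of $z_i$ and $z_iz_j$ estimate $\gamma$ consistently. The obstruction comes from correlations among the rates.

*Erdős–Rényi graphs.* At fixed mean degree, a positive fraction of vertices are isolated. They are infected only if they are seeds, so $\gamma$ is estimable at rate $N^{-1/2}$ whatever the rates. The two most common sparse ensembles thus give opposite answers.

*Lattices.* On the discrete torus of dimension $D\ge2$, apply Proposition 1 with $\alpha=1/\log N$, taking the size and boundary ratio of a cube whose volume is a small multiple of $\log N$. For bounded $\mu$, the error is $O\big((\log N)^{-1/D}\big)$.

For a lower bound, partition the torus into boxes with sides between $R$ and $2R$. Each box $U$ has Cheeger constant at least $1/R$, because routing all ordered pairs one coordinate at a time uses each edge at most $R|U|$ times. Take $R^{D-1}$ to be a large multiple of $\log N$ in case (a). Then no estimator has error $o\big((\log N)^{-1/(D-1)}\big)$ uniformly over the rates and locally uniformly in $\mu$. Inference is consistent, but never at a polynomial rate.

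*Small worlds.* Tile the torus by cubes of fixed side $r\ge2$, and join one marked site per cube by a $3$-regular expander with Cheeger constant $h_0$. The density of marked sites is $s=r^{-D}$.

Unions of tiles forming cubes of side $1/s$ have boundary ratio at most $(2D+3)s$, and there are linearly many of them. Conversely, any set $W$ cuts at most $b(W)$ tiles, and either $W$ or its complement contains at most $b(W)/h_0$ marked sites. The Cheeger constant is therefore at least $s/(1+1/h_0)$. By Proposition 1 and Theorem 2(a), the limiting minimax error near any fixed $\gamma$ is of order $s$, the density of long-range contacts.

By Theorem 3, the minimax conclusions for these families also hold with time-independent rates.

## IV. Conclusion

Whether the patients zero can be counted without knowing the rates depends only on the contact graphs, through the constant $h_*$. On expanders, an excellent fit of the homogeneous model does not certify the fitted number of introductions, even when the rates are known to high accuracy.

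We have not optimized the constants, and the shift in Theorem 2 is numerically small. Three questions remain open. The first is the exact logarithmic exponent on lattices. The second is a full criterion for time-independent rates and $T\ge2$: on vertex-transitive graphs, our results leave the case where sets of small boundary first appear at size $\Theta(\log N)$. The third is whether the constraint $\lambda_{ij}=\lambda_{ji}$ restores identifiability on expanders, since our gauge transformation is antisymmetric.

## Appendix A: Analysis of the Estimator

We use the standard bound that a vertex belongs to at most $(ed)^k$ connected sets of size $k$ [18].

Given $x^T$, the $z_i$ are independent with means $\mathbb I[x_i^T=S]$. They are bounded in absolute value by $M=[(1-\mathit{dil})(1-2\mathit{fr})]^{-1}$.

A set $W$ is healthy at time $T$ only if it contains no seed. It is certainly healthy if no seed lies within distance $T$ of it, and this neighbourhood has at most $|W|+d^Tb(W)$ vertices. Therefore
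$$e^{-\mu k(1+d^Th)}\le\mathbb E\bar z\le e^{-\mu k}. \tag{A1}$$

For fixed rates, the terms of $\bar z$ attached to sets at distance greater than $2T$ are independent. At most $kd^{2T+1}(ed)^k$ members of $\mathcal F(k,h)$ lie within distance $2T$ of a given one. Thus
$$\operatorname{Var}\bar z\le \frac{kd^{2T+1}(edM^2)^k}{n(k,h)} .$$
By Chebyshev's inequality and (A1), we have $|\bar z/\mathbb E\bar z-1|\le\alpha/2$ outside an event of probability at most $K^k/(\alpha^2n(k,h))$. Then $|\log\bar z-\log\mathbb E\bar z|\le\alpha$, and (A1) gives Proposition 1. ∎

## Appendix B: Martingale Construction

We prove Lemma 2. Start from $\xi_i=1$ for all $i$, and define the *slack*
$$\Delta(W)=\sum_{i\in W}(\kappa+\log\xi_i)+B\,b(W).$$
Initially every slack is nonnegative. Call $W$ *tight* if $\Delta(W)=0$.

### 1. The update

Visit each vertex once, in a fixed order. If $\zeta_i$ is constant, leave $\xi_i=1$. Otherwise its values satisfy $\zeta_i^-<1<\zeta_i^+$. Set
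$$r_i=\max\Big\{\zeta_i^-,\ \exp\big(-\min_{W\ni i}\Delta(W)\big)\Big\}\le1 .$$
Draw $\xi_i\in\{r_i,\zeta_i^+\}$ with mean one. Then draw $\zeta_i\in\{\zeta_i^-,\zeta_i^+\}$ with mean $\xi_i$.

Conditionally on all earlier draws, $\zeta_i$ has mean one. Since it has two possible values, this determines its conditional law. The $\zeta_i$ are therefore independent with the prescribed laws. Each $\xi_i$ also has conditional mean one, which gives property 1 by successive conditioning.

The update has three further properties.

- All slacks stay nonnegative, because $\xi_i\ge r_i$.
- A tight set stays tight. If it contains the visited vertex, then $r_i=1$, and hence $\xi_i=1$.
- If $\xi_i\ne\zeta_i$, then $\xi_i=r_i>\zeta_i^-$, so $i$ belongs to a tight set after the update.

### 2. The final configuration

The function $\Delta$ is submodular because $b$ is. For tight sets $W$ and $W'$,
$$0\le\Delta(W\cup W')\le\Delta(W)+\Delta(W')-\Delta(W\cap W')\le0 .$$
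The empty set is tight, so the union $Z$ of all tight sets is tight. On $W=V\setminus Z$ we have $\xi_i=\zeta_i$, and therefore
$$\sum_{i\in W}(\kappa+\log\zeta_i)=\Delta(V)-\Delta(Z)+B\,b(Z)\ge B\,b(W).$$
If no set is overloaded, $W$ must be empty. Hence $\Delta(V)=0$.

Gale's theorem [12] states that a function $\eta$ with $\sum_{i\in V}\eta_i=0$ equals $\nabla\phi$ for some flow with $|\phi|\le B$ if and only if $\sum_{i\in W}\eta_i\ge-B\,b(W)$ for all $W$. Applying it to $\eta_i=\kappa+\log\xi_i$ gives property 2. ∎

## Appendix C: Absence of Overloaded Sets

We prove Lemma 3. Let $\sigma_i$ be independent uniform signs, and write $\eta(W)=\sum_{i\in W}(\kappa+\log\zeta_i)$. For $0<\theta\le1/2$,
$$|\log(1+\theta\sigma_i)|\le2\theta,\qquad \log(1+\theta\sigma_i)\le\theta\sigma_i-\theta^2/3. \tag{C1}$$

We also need a partition fact: *a connected set with at least $L$ vertices can be partitioned into connected cells with sizes between $L$ and $dL$.*

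To see this, take a partition into as many connected cells of size at least $L$ as possible. In a spanning tree of a cell, every edge has a side with fewer than $L$ vertices, since otherwise the cell could be split. Orient each edge away from such a side. The oriented tree has a sink, and all branches at the sink have fewer than $L$ vertices. The cell thus has at most $1+d(L-1)$ vertices.

### 1. Expanding parts

In case (a), put
$$\theta=B/6,\qquad c=\theta^2/(144d),\qquad L=\lceil1/h\rceil\le2/h .$$
Divide each part into cells as above and mark one vertex per cell. Set $\zeta_i=1+\theta\sigma_i$ at marked vertices, and $\zeta_i=1$ elsewhere.

Fix a part $U$, and let $b_U$ count boundary edges inside $U$. Suppose that $W\subseteq U$ and $|W|\le|U|/2$. Then $W$ contains at most $|W|/L\le b_U(W)$ whole cells and cuts at most $b_U(W)$ cells. Consequently,
$$|\eta(W)|\le ch|W|+4\theta\,b_U(W)\le5\theta\,b_U(W).$$
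If instead $|W|>|U|/2$, applying this bound to $U\setminus W$ gives $\eta(W)\le\eta(U)+5\theta\,b_U(W)$.

Thus $\eta(U)<0$ implies $\eta(W)<B\,b_U(W)$ for every nonempty $W\subseteq U$. If this holds for all parts, summing over them shows that no subset of $V$ is overloaded.

The part $U$ has $k\ge hm/(2d)$ cells, and $\kappa|U|\le k\theta^2/6$. By (C1),
$$\eta(U)\le\theta\Big(\sum_{i\in U\text{ marked}}\sigma_i-\frac{k\theta}6\Big).$$
Hoeffding's inequality gives $P(\eta(U)\ge0)\le e^{-k\theta^2/72}\le e^{-chm}$. A union bound over the parts completes case (a).

### 2. Expansion of small sets

In case (b), put $\rho=1-h^2/(4d^2)$. Choose $0<\theta\le Bh/2$ so small that $\tau=\lfloor B/\theta\rfloor$ satisfies
$$\frac{\theta^2}{72\rho^{\tau}}\ge2+\log(ed). \tag{C2}$$
This is possible because $\rho^\tau$ decays exponentially in $1/\theta$. Set $\kappa_0=\theta^2/6$ and $\zeta_i=1+\theta\sigma_i$ for every $i$. Then
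$$\eta(W)\le\theta\big(\langle\sigma,1_W\rangle-\theta|W|/6\big). \tag{C3}$$
Let $L=\lceil\log N\rceil$ and $C=3d(d+1)^\tau$. For $N\ge2$, the expansion hypothesis covers all sets of size at most $dL(d+1)^\tau$.

Let $\mathcal L$ be the graph Laplacian, and put $Q=\mathrm{Id}-\mathcal L/(2d)$. This matrix is symmetric and stochastic, with spectrum in $[0,1]$. Suppose that $f$ is supported on at most $C\log N$ vertices. Applying the hypothesis to the level sets of $f^2$, and then Cauchy–Schwarz, gives
$$h\|f\|_2^2\le\sum_{(ij)\in E}|f_i^2-f_j^2|\le\sqrt{2d\,\langle f,\mathcal Lf\rangle}\;\|f\|_2 .$$
Hence $\|Qf\|_2^2\le\langle f,Qf\rangle\le\rho\|f\|_2^2$. Each application of $Q$ enlarges the support by a factor at most $d+1$. Therefore
$$\|Q^\tau1_U\|_2^2\le\rho^\tau|U|\qquad\text{whenever }|U|\le dL .$$

By Hoeffding's inequality, (C2) and the count of connected sets, we have
$$\langle\sigma,Q^\tau1_U\rangle<\theta|U|/6 \tag{C4}$$
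for all connected $U$ with $L\le|U|\le dL$, outside an event of probability at most $N\sum_{k\ge L}e^{-2k}\le2/N$.

Assume that this holds, and let $W$ be nonempty and connected. If $|W|<L$, then $\eta(W)<\theta|W|\le B\,b(W)$. Otherwise, partitioning $W$ into cells and summing shows that (C4) holds for $W$ itself. Since $Q$ is a contraction in $\ell^1$,
$$\|1_W-Q^\tau1_W\|_1\le\tau\|1_W-Q1_W\|_1=\tau\,b(W)/d .$$
Together with (C3), this gives $\eta(W)<\theta\tau\,b(W)/d\le B\,b(W)$. No connected set is overloaded, and hence no set is. ∎

## Appendix D: Time-Independent Rates

We prove Theorem 3 by realizing the required exposure models with random sets of open arcs that contain no directed path of length two.

### 1. Shearer's measure

The following fact is due to Shearer [19]; see also [20].

*Let a finite graph $H$ carry vertex weights $w_v\ge0$ whose sum over every closed neighbourhood $\Gamma(v)$ is at most $1/4$. Then there is a random independent set $\Sigma$ such that $P(F\subseteq\Sigma)=\prod_{v\in F}w_v$ for every independent set $F$.*

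We recall the proof. Let $Z(U)$ be the sum of $\prod_{v\in F}(-w_v)$ over independent sets $F\subseteq U$. We show by induction on $|U|$ that
$$Z(U)\ge(1-2w_v)\,Z(U\setminus v)>0\qquad\text{for }v\in U .$$
Removing the neighbours of $v$ one at a time, the induction hypothesis gives $Z(U\setminus v)\ge\frac12Z(U\setminus\Gamma(v))$. The identity $Z(U)=Z(U\setminus v)-w_vZ(U\setminus\Gamma(v))$ completes the step. Möbius inversion of the prescribed inclusion probabilities then yields the nonnegative values
$$P(\Sigma=F)=Z\big(H\setminus\Gamma(F)\big)\prod_{v\in F}w_v .$$

### 2. Realization of the exposure models

Put $r=\lceil1/\gamma\rceil$, $B=1/(24dr)$ and $g_i(A)=e^{-B|A|}$. Since $(d+1)B\le\mu$, we have $e^\mu g_i(\partial i)\ge1+B$. For $|\phi|\le B$,
$$g_i^\phi(A)=\prod_{j\in A}(1-\beta_{ij}),\qquad\beta_{ij}=1-e^{-B+\phi_{ij}}\in[0,2B],$$
which is a void function. Lemma 3 and Proposition 2 therefore apply. It remains to realize each such exposure model, at any seed probability $\gamma'\ge\gamma$, with time-independent rates and with $x^t=x^1$ for all $t\ge1$.

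Let the vertices of $H$ be the arcs $i\to j$ of $\mathcal G$, each in $r$ colours, with weight $\beta_{ij}$ per colour. Two coloured arcs are adjacent if the head of one is the tail of the other, or if they have the same tail and different colours. A closed neighbourhood has weight at most $3dr\cdot2B=1/4$.

Draw $\Sigma$ as above and forget the colours. Then, independently for each $i$, keep all the arcs leaving $i$ with probability $1/(r\gamma')$, and otherwise delete them all. Call the resulting set $\Omega$, and put $\lambda_{ij}=\mathbb I[(i\to j)\in\Omega]$ at all times. No vertex is both a head and a tail in $\Omega$, so $x^t=x^1$ for $t\ge1$.

Fix $A\subseteq V$, and let $E_A$ be the set of arcs from $V\setminus A$ to $A$. Let $F\subseteq E_A$ have $u(F)$ distinct tails. It has exactly $r^{u(F)}$ colourings that are independent in $H$, and at most one of them can lie in $\Sigma$. Hence
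$$P(F\subseteq\Omega)=(\gamma')^{-u(F)}\prod_{(i\to j)\in F}\beta_{ij}. \tag{D1}$$

Given $\Omega$, the probability that $A$ is healthy at time $1$ is
$$(1-\gamma')^{|A|}\prod_{i\notin A}\Big(1-\gamma'\,\mathbb I[\Omega\text{ has an arc from }i\text{ to }A]\Big)=(1-\gamma')^{|A|}\sum_{F\subseteq\Omega\cap E_A}(-1)^{|F|}(\gamma')^{u(F)} .$$
The equality holds because the signs $(-1)^{|F|}$ sum to $-1$ over the nonempty subsets of a nonempty set. Averaging with (D1) gives
$$(1-\gamma')^{|A|}\prod_{(i\to j)\in E_A}(1-\beta_{ij}),$$
which is (3) for the required exposure model. ∎
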